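# Why the minimum-variance baseline commits: A short proof for natural policy gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Chung, Thomas, Machado and Le Roux exhibited a three-arm bandit on which stochastic natural policy gradient can converge to a suboptimal arm under the minimum-variance baseline, although a noisier baseline finds the optimal arm almost surely. We give a short, self-contained proof of their theorem, for the same bandit and every stepsize. The main step is one application of Cauchy–Schwarz: the minimum-variance baseline is an average of the rewards in which an arm of probability $p$ has weight at most $1-p$. What remains is a geometric series and a telescoping sum. The same argument shows that the failure occurs from every initialization.

## 1 Introduction

A learner facing a multi-arm bandit repeatedly draws an arm $a_t\in\{1,\dots,n\}$ from its current policy $\pi_t$ and collects a reward. We take the rewards to be deterministic, with $r_1>r_2\ge\dots\ge r_n$. Policy gradient methods use these draws to perform stochastic ascent on

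$$J(\theta)=\sum_a\pi_\theta(a)\,r_a,\qquad \pi_\theta(a)=\frac{e^{\theta(a)}}{\sum_i e^{\theta(i)}}.$$

It is customary to subtract a *baseline* from the observed reward, and the choice that minimizes the variance has a closed form (Greensmith et al., 2004; Peters and Schaal, 2008).

Chung et al. (2020, Theorem 1) showed that this choice can make natural policy gradient (NPG) fail, while a *gap* baseline, lying between the two best rewards, succeeds. To prove failure, they follow the trajectory on which the second-best arm is always drawn. An induction shows that the baseline decreases along this trajectory, with a separate monotonicity computation for each of three ways of measuring the noise. They then invoke a two-arm result, proved by comparing a series with an integral. To prove success, they apply the Azuma–Hoeffding inequality to a martingale.

Mei et al. (2021) proved failure without a baseline for any number of arms (their Theorem 3) and turned the single-trajectory argument into a general criterion, the committal rate (Theorem 5). They also treated gap baselines (Theorem 8), noting that the probability of the optimal arm increases after every update. Mei et al. (2022) went on to analyze the value baseline. Applying the committal-rate criterion to the minimum-variance baseline still requires a bound on how quickly the policy commits. The only earlier proof of such a bound that we know is the induction of Chung et al.

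### Contributions

We show that **one inequality, valid at every policy, replaces the induction and its monotonicity computations**. It uses only the fact that the update directions have mean zero, so it covers gradients and natural gradients together. The inequality is a weighted vector form of the classical Laguerre–Samuelson inequality (Samuelson, 1968). Applying it to the baseline is our main simplification.

For gap baselines, **a telescoping sum gives almost sure convergence directly**, with no concentration inequality or analysis of limit points, and it also bounds the regret. The quantity that telescopes is the odds against the optimal arm. Potentials built from such probability ratios have been used for vanilla policy gradient (e.g., Baudry et al., 2025; Jia and Ouyang, 2026).

The bandit, the gap baseline, the idea of drawing one arm forever and the use of symmetry between the other two arms are all due to Chung et al. We do not rely on any of their results.

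## 2 Baselines, variance & the size of the updates

### 2.1 The update and its variance

Let $e_a$ be the $a$-th basis vector and $\mathbf 1$ the vector of ones. The score of arm $a$ is $\nabla_\theta\log\pi(a)=e_a-\pi$, and the Fisher matrix is $F=\operatorname{diag}(\pi)-\pi\pi^\top$. The natural directions, which solve $Fx=e_a-\pi$, are $x=e_a/\pi(a)+\lambda\mathbf 1$ for $\lambda\in\mathbb R$. Multiples of $\mathbf 1$ have no effect on the policy. Hence NPG with stepsize $\alpha>0$ and a baseline $b$, which may depend on the current policy, responds to a draw of arm $a$ with

$$\theta\leftarrow\theta+\alpha s_a e_a,\qquad s_a=\frac{r_a-b}{\pi(a)}.\tag{1}$$

The variance in question is $\operatorname{Var}_b=\mathbb E\|g\|^2-\|\mathbb Eg\|^2$, where $g=(r_a-b)x_a$ and $a\sim\pi$. There are two versions, depending on whether $x_a$ is the score or the natural direction of minimum norm:

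| Version | $x_a$ | Weight $w_a=\pi(a)\lVert x_a\rVert^2$ |
|---|---|---|
| Gradient | $e_a-\pi$ | $\pi(a)\,(1-2\pi(a)+\lVert\pi\rVert^2)$ |
| Natural gradient | $(e_a-\mathbf 1/n)/\pi(a)$ | $(1-1/n)/\pi(a)$ |

Both versions have the following properties, which are all that the main proof needs:

- The directions have mean zero: $\sum_a\pi(a)x_a=0$.
- The weights are positive, and arms of equal probability have equal weight.

By the first property, $\mathbb Eg$ does not depend on $b$. Set $W=\sum_aw_a$. Completing the square in $\mathbb E\|g\|^2=\sum_aw_a(r_a-b)^2$ identifies the minimum-variance baseline $b^*$:

$$b^*=\frac1W\sum_aw_ar_a,\qquad \operatorname{Var}_b=\operatorname{Var}_{b^*}+W(b-b^*)^2.\tag{2}$$

### 2.2 Committal behaviour of the minimum-variance baseline

A baseline could slow down commitment to an arm by approaching that arm's reward as the arm becomes likely. The next lemma explains why $b^*$ does not do so: the *other* arms always hold at least a fraction $\pi(a)$ of the total weight.

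**Lemma 1.** *Let $m_a=\sum_{i\ne a}w_ir_i\big/\sum_{i\ne a}w_i$ be the weighted mean reward of the arms other than $a$. With $b=b^*$, at every policy,*

$$s_a=\kappa_a\,(r_a-m_a),\qquad\text{where}\quad\kappa_a=\frac{W-w_a}{\pi(a)W}\ge1.$$

An arm that beats the weighted mean of the others is therefore reinforced by at least $\alpha$ times that margin, whether or not it is optimal. The proofs of this and the following statements are in the appendix.

## 3 Convergence of natural policy gradient

### 3.1 Lower variance can lead to the wrong arm

We state the theorem of Chung et al. with an explicit failure probability.

**Theorem 1.** *Run NPG with any stepsize $\alpha>0$ on the bandit with rewards $(1,\,0.7,\,0)$, starting from the uniform policy. For either version of the variance:*

1. *With the minimum-variance baseline, $\pi_t(2)\to1$ with probability at least*
$$\rho=\exp\Big(-\frac{2}{1-e^{-\alpha/5}}\Big)>0.$$
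2. *There is a baseline with strictly larger variance at every policy for which $\pi_t(1)\to1$ with probability $1$.*

As long as only arm 2 is drawn, arms 1 and 3 remain equally likely, so $m_2=1/2$. By Lemma 1, each draw then raises $\theta(2)$ by at least $\alpha/5$. The chance of drawing another arm decays geometrically, so it may never happen.

The second part holds because a gap baseline never lets the odds against the optimal arm increase. This is true in any bandit.

**Proposition 1.** *Let $\gamma>0$, and suppose the baseline always lies in $[r_2,\,r_1-\gamma]$. For any number of arms, initialization and stepsize,*

$$\mathbb E\sum_{t\ge0}\big(1-\pi_t(1)\big)\le\frac{1-\pi_0(1)}{\pi_0(1)\,(1-e^{-\alpha\gamma})}.$$

*In particular, $\pi_t(1)\to1$ almost surely.*

This covers every constant baseline in $(r_2,r_1)$. The left side is the expected number of suboptimal draws, so the expected regret is bounded.

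### 3.2 Other bandits and initializations

The particular rewards and the uniform start in Theorem 1 are only a convenience. For natural gradients, Lemma 1 determines exactly when $b^*$ can fail.

**Proposition 2.** *Run NPG with the natural-gradient version of $b^*$, from any initialization and with any stepsize. For every arm $a$ with $r_a>r_n$, we have $\pi_t(a)\to1$ with positive probability. Moreover, $\pi_t(1)\to1$ almost surely if and only if $r_2=\dots=r_n$.*

The reason is that early draws of the worst arm make it unlikely. This gives it a large weight, which pulls the baseline below every better reward.

## 4 Conclusion

The mean-zero property that makes baselines unbiased also forces the minimum-variance baseline to give little weight to a likely arm. A nearly deterministic policy therefore compares its favourite arm with an average of the remaining ones, and a suboptimal arm can win that comparison indefinitely. Once this is expressed as an inequality, both parts of the theorem follow by tracking the odds against a single arm.

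# Appendix

## Organization of the appendix

Section A is the complete proof of Theorem 1, including Lemma 1 and Proposition 1. Section B treats a further variant of the baseline and proves Proposition 2. Nothing in Section A depends on Section B.

## A Multi-armed bandit theory

We track the odds against an arm $a$,

$$u=\frac{1-\pi(a)}{\pi(a)}=\sum_{i\ne a}e^{\theta(i)-\theta(a)}.$$

By (1), drawing $a$ multiplies $u$ by $e^{-\alpha s_a}$. Drawing another arm $i$ with $s_i\le0$ does not increase $u$.

### A.1 Failure with the minimum-variance baseline

*Proof of Lemma 1.* By (2),

$$r_a-b^*=\frac1W\sum_{i\ne a}w_i(r_a-r_i)=\frac{W-w_a}{W}\,(r_a-m_a).$$

Dividing by $\pi(a)$ gives the stated identity. Since the directions have mean zero, Cauchy–Schwarz yields

$$\pi(a)\,w_a=\|\pi(a)x_a\|^2=\Big\|\sum_{i\ne a}\pi(i)x_i\Big\|^2\le\big(1-\pi(a)\big)(W-w_a).$$

This rearranges to $\pi(a)W\le W-w_a$, that is, $\kappa_a\ge1$. ∎

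*Proof of Theorem 1, part 1.* Consider the deterministic sequence of policies $\pi_t$ obtained when every draw is arm 2, and let $u_t$ be the odds against that arm. The parameters of arms 1 and 3 start equal and never move, so $w_1=w_3$ and $m_2=1/2$ throughout. Lemma 1 gives $s_2\ge0.7-0.5=1/5$. Thus $u_t\le2e^{-\alpha t/5}$, and $\pi_t(2)\to1$ along this sequence. Since $1+u\le e^u$, the algorithm follows the sequence forever with probability

$$\prod_{t\ge0}\pi_t(2)=\prod_{t\ge0}\frac1{1+u_t}\ge\exp\Big(-\sum_{t\ge0}u_t\Big).\tag{3}$$

Summing the geometric series shows that this is at least $\rho$. ∎

### A.2 Success with gap baselines

*Proof of Proposition 1.* The assumption on the baseline gives

$$s_1\ge\gamma\qquad\text{and}\qquad s_i\le0\ \text{ for } i\ne1.\tag{4}$$

Let $u_t$ be the odds against arm 1, and put $c=1-e^{-\alpha\gamma}$. By (4), $u_t-u_{t+1}\ge c\,u_t\,\mathbb I\{a_t=1\}$ on every trajectory. Telescoping gives

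$$\sum_{t\ge0}u_t\,\mathbb I\{a_t=1\}\le\frac{u_0}{c}.$$

Given $\theta_t$, the $t$-th term has expectation $u_t\,\pi_t(1)=1-\pi_t(1)$. Taking expectations of this nonnegative series proves the bound. Hence $\sum_t(1-\pi_t(1))$ is almost surely finite, and its terms tend to zero. ∎

*Proof of Theorem 1, part 2.* Any constant $b\in(0.7,1)$ gives almost sure convergence by Proposition 1. By (2), its variance is strictly larger than the minimum wherever $b\ne b^*$. For strictness at every policy, take $b=0.8$ unless $b^*=0.8$, in which case take $b=0.9$. Proposition 1 applies with $\gamma=0.1$. ∎

## B Other results

### B.1 Natural directions with a fixed shift

Chung et al. also consider the formula for $b^*$ in (2) with $x_a=e_a/\pi(a)+\lambda\mathbf 1$ for a fixed $\lambda$, under the condition $3\lambda^2<1/\pi(1)^2$. These directions need not have mean zero, so this baseline minimizes the second moment $\mathbb E\|g\|^2$, and the comparison in (2) holds for second moments. With that reading and a different $\rho>0$, Theorem 1 holds for every $\lambda\in\mathbb R$.

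To see this, let $C=1+2|\lambda|+3\lambda^2$. With three arms,

$$\pi(a)\,w_a=1+2\lambda\pi(a)+3\lambda^2\pi(a)^2\in[2/3,\ C].$$

Equal probabilities still give equal weights. Each weight is at least $2/3$, so $W-w_a\ge1$. The identity in Lemma 1 holds for any positive weights, and now

$$\frac1{\kappa_a}=\pi(a)+\frac{\pi(a)\,w_a}{W-w_a}\le1+C.$$

The proof of part 1 therefore applies with $1/(5(1+C))$ in place of $1/5$. The proof of part 2 is unchanged.

### B.2 Arbitrary rewards and initializations

*Proof of Proposition 2.* Here $w_i$ is proportional to $e^{-\theta(i)}$, so

$$m_a=\frac{\sum_{i\ne a}e^{-\theta(i)}r_i}{\sum_{i\ne a}e^{-\theta(i)}}.$$

In particular, $m_a$ does not change when arm $a$ is drawn.

Suppose $r_a>r_n$, and first draw arm $n$ repeatedly. Then $m_n$ stays constant, and it exceeds $r_n$ because $r_1>r_n$. Lemma 1 gives $s_n\le r_n-m_n<0$, so $\theta(n)\to-\infty$ and $m_a\to r_n$. After finitely many such draws, an event of positive probability, we have $\delta:=r_a-m_a>0$.

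From then on, draw only arm $a$. Since $m_a$ stays constant, Lemma 1 gives $s_a\ge\delta$ at every step. The odds against $a$ decay geometrically, so $\pi_t(a)\to1$. The product bound (3), applied to arm $a$, shows that this continuation has positive probability.

If $r_2>r_n$, taking $a=2$ rules out almost sure convergence to arm 1. If instead $r_2=\dots=r_n$, then $m_1=r_2$, and Lemma 1 gives $s_1\ge r_1-r_2$. Also $b^*\ge r_2$, so $s_i\le0$ for $i\ne1$. Thus (4) holds with $\gamma=r_1-r_2$. The proof of Proposition 1 uses nothing else about the baseline, so $\pi_t(1)\to1$ almost surely. ∎
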